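# On Large Deviation Sufficiency in Curved Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an i.i.d. sample, the large deviation minimax risks of tests and of estimators of real functionals are determined by Chernoff's function. We ask how far the sample can be compressed without changing these risks. The Darmois–Koopman–Pitman theorem suggests that $d$ numbers can suffice for a $d$-parameter family only if the family is exponential.

We show that this is not so. In a smooth family which is curved in every direction, on any compact parameter set, one asymptotically efficient estimator retains exactly all values of Chernoff's function below a positive level. Locally, it therefore yields optimal decisions in all the problems above. The maximum likelihood estimator generally lacks this property. The dimension cannot be lowered, and neither the curvature condition nor the restriction on the level can be dropped in general. For the logistic and Cauchy location families no restriction on the level is needed. If Chernoff's function is replaced by the Kullback–Leibler information, only exponential families admit such a reduction.

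**Contents**

1. Introduction
2. Sufficiency for Large Deviation Risks
3. An Existence Theorem
4. Limits to the Reduction
5. Applications to Location Families

A. Appendix

## 1 Introduction

Two exponents govern large deviation (LD) inference from an i.i.d. sample. Chernoff, 1952 found the exponent $C(\theta,\theta')$ of the minimax error in testing $P_\theta$ against $P_{\theta'}$. Bahadur, 1960 bounded the exponents of consistent estimators by the Kullback–Leibler information.

Puhalskii and Spokoiny, 1998 built an LD counterpart of Le Cam's decision theory. They showed that the minimax risks for composite hypotheses and for real functionals are expressed through one function of two parameter values, which for an i.i.d. sample is $-C$. Their efficient decisions are computed from an "asymptotically sufficient" statistic. In the Gaussian shift model this is the sample mean, but for a general sample it is the whole empirical distribution. This raises the question studied here: *in a family with $d$ parameters, can one statistic of dimension $d$ retain all these risks?*

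Earlier results suggest that it cannot, unless the family is exponential. For exact sufficiency this is the theorem of Darmois, 1935, Koopman, 1936 and Pitman, 1936. Efron, 1975, following Fisher and Rao, showed that statistical curvature forces smooth efficient estimators to lose Fisher information. Kester, 1985 and Kester and Kallenberg, 1986 found that Bahadur's bound is attained in convex exponential families and is generally unattainable in curved ones.

The exactly optimal procedures known to us in curved models are tuned to one problem. This applies to the location estimators of Huber, 1968, Sievers, 1978 and Gupta et al., 2023, and to the estimators of van Parys and Zwart, 2026 for moment classes. Compton and Valiant, 2025 and Wang and Gao, 2026 attain two-point bounds adaptively over classes of densities, up to logarithmic or constant factors.

Our answer is nevertheless positive, and curvature is what makes the construction work. For a given pair $\theta,\theta'$, errors occur when the empirical measure is close to one particular measure $Q$. A statistic has to follow the Neyman–Pearson boundary only to first order at $Q$. These measures form a set of dimension $2d$, on which the boundaries define a differential 1-form. By Pfaff's theorem, a nondegenerate 1-form in $2d$ variables can be written with only $d$ differentials, and these supply the statistic. Curvature ensures that different pairs have different measures $Q$, so that their requirements do not conflict.

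Section 2 defines Chernoff sufficiency and relates it to minimax risks. Section 3 proves the main result, Theorem 3.1. Section 4 shows that its restrictions are needed and that maximum likelihood does not solve the problem. Section 5 removes the restriction on the level for some standard location families.

Theorems 3.1 and 5.1 appear to be new. Theorem 4.1 is a version for statistics of the obstruction found by Kester and Kallenberg. The tools are classical: characteristics of a 1-form, as in the proof of Gray's stability theorem (Geiges, 2008), gluing in the manner of Whitney, 1934, and the supermodularity argument for assortative matching (Becker, 1973). Symplectic forms on pairs of parameter values were studied by Barndorff-Nielsen and Jupp, 1997. Our use of second derivatives of the likelihood recalls Efron and Hinkley, 1978, although we do not keep them as extra coordinates.

## 2 Sufficiency for Large Deviation Risks

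### 2.1 The model

We observe $n$ i.i.d. variables with law $P_\theta=e^{\ell_\theta}P$, where $\theta$ belongs to an open set $U\subset R^d$. Their joint law is $P_{n,\theta}$ and their empirical measure is $F_n$. The parameter set $\Theta$ is a compact subset of $U$. We write $F(f)=\int f\,dF$, denote the Kullback–Leibler information by $K(F,P)$, and use dots for derivatives in $\theta$.

Fix a finite measurable function $G\ge1$. Let $\mathcal B$ be the Banach space of measurable functions with $\|f\|=\sup|f|/G<\infty$. We assume throughout:

$(R)$ *The $P_\theta$ are distinct and $\theta\mapsto\ell_\theta$ is a $C^\infty$ map from $U$ into $\mathcal B$. For each $\theta$, the Fisher information $I_\theta$ is nonsingular and $P_\theta(e^{sG})<\infty$ for some $s>0$.*

The set of $f\in\mathcal B$ such that $P(e^{f+sG})<\infty$ for some $s>0$ is open and convex. The exponential series shows that $f\mapsto e^fP$ is a smooth map from this set into $\mathcal B^*$. On its compact subsets, $s$ and the bound on the integral can be chosen uniformly. These facts justify the differentiations below.

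The curvature condition is the following.

$(E)$ *For all $\theta\in U$ and nonzero $a,b\in R^d$, the function $\ddot\ell_\theta(a,b)$ is not a.s. equal to an affine function of $\dot\ell_\theta$.*

For $d=1$ this says that Efron's curvature does not vanish.

**Example 2.1** *Curved Gaussian Families.* Let $P_\theta=\mathcal N(\mu(\theta),\mathrm{Id})$, where $\mu$ is a smooth injective curve with $\dot\mu\neq0$. Then $(R)$ holds with $G(x)=1+|x|$. Condition $(E)$ means that $\dot\mu$ and $\ddot\mu$ are linearly independent.

**Example 2.2** *Student and Logistic Families.* Consider the location or location-scale family of Student's law with $q$ degrees of freedom, the Cauchy law included. Identify the parameter with $w=\mu+i\sqrt q\,\sigma$. Apart from terms depending only on $w$ or only on $x$, the log-likelihood is $-(q+1)\,\mathrm{Re}\log(x-w)$. Its derivative in nonzero directions $a_1,\dots,a_j$ is a constant plus a nonzero multiple of $\mathrm{Re}\,(a_1\cdots a_j(x-w)^{-j})$. This rational function has a pole of exact order $j$, so $(R)$ and $(E)$ hold with $G=1$. They also hold for the logistic location family, where the $j$-th derivative is a polynomial of degree $j$ in $\tanh((x-\theta)/2)$.

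Let $\mathcal Y$ be the set of positive $y\in\mathcal B^*$ with $y(1)=1$, endowed with the weak* topology. The sets $\mathcal Y_H=\{y\in\mathcal Y:y(G)\le H\}$ are compact. Let $\mathcal M\subset\mathcal Y$ be the set of probability measures which integrate $G$. Put
$$J_Q(y)=\sup_{f\in\mathcal B}\,[y(f)-\log Q(e^f)],\qquad J_\theta=J_{P_\theta}.$$

For $\theta\ne\theta'$ and $\gamma\in[0,1]$, let
$$\Lambda=\ell_{\theta'}-\ell_\theta,\qquad \Psi(\gamma)=-\log P_\theta(e^{\gamma\Lambda}),\qquad Q_\gamma=e^{\gamma\Lambda+\Psi(\gamma)}P_\theta .$$
Shifting $f$ by a multiple of $\Lambda$ gives
$$J_\theta(y)=\Psi(\gamma)+\gamma\, y(\Lambda)+J_{Q_\gamma}(y),\qquad J_{\theta'}(y)=\Psi(\gamma)-(1-\gamma)\,y(\Lambda)+J_{Q_\gamma}(y).\tag{2.1}$$
The same identities hold on $\mathcal M$ with $K$ in place of $J$.

Chernoff's function $C(\theta,\theta')=\max_\gamma\Psi(\gamma)$ is continuous. The maximum is attained at the unique $\gamma\in(0,1)$ for which $Q_\gamma(\Lambda)=0$. We call this $Q_\gamma$ the *Chernoff measure* of the pair.

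### 2.2 Chernoff sufficient statistics

A *statistic of dimension $k$* is a map $T:\mathcal M\to R^k$ which is continuous on each $\mathcal M\cap\mathcal Y_H$ and for which the $T_n=T(F_n)$ are measurable.

**Definition 2.1** *A statistic $T$ separates $\theta$ and $\theta'$ at levels $(u,v)$ if there are disjoint closed sets $A,A'\subset R^k$ such that*
$$\varlimsup_{n\to\infty}\frac1n\log P_{n,\theta}(T_n\notin A)\le-u,\qquad \varlimsup_{n\to\infty}\frac1n\log P_{n,\theta'}(T_n\notin A')\le-v.$$
*It is Chernoff sufficient on $\Theta$ up to level $u_0\in(0,\infty]$ if it separates any $\theta,\theta'\in\Theta$ at levels $(u,u)$ whenever $0<u<\min(C(\theta,\theta'),u_0)$. If $u_0=\infty$, we omit the level.*

Continuity of $T$ and closedness of the sets prevent us from hiding the sample in the digits of $T_n$. The next two lemmas give a necessary and a sufficient condition for separation.

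**Lemma 2.1** *Let $T$ separate $\theta$ and $\theta'$ at levels $(u,v)$. If $F,F'\in\mathcal M$, $K(F,P_\theta)<u$ and $K(F',P_{\theta'})<v$, then $T(F)\ne T(F')$.*

**Proof** Suppose that $T(F)\notin A$. By the law of large numbers, $F^n(T_n\notin A)\to1$. The usual change of measure gives
$$\varliminf_{n\to\infty} n^{-1}\log P_{n,\theta}(T_n\notin A)\ge-K(F,P_\theta)>-u,$$
a contradiction. So $T(F)\in A$, and likewise $T(F')\in A'$. □

**Lemma 2.2** *Let $T:\mathcal Y\to R^k$ be continuous on each $\mathcal Y_H$. Then $T$ is a statistic. If $T(y)\ne T(y')$ whenever $J_\theta(y)\le u$ and $J_{\theta'}(y')\le u$, then $T$ separates $\theta$ and $\theta'$ at levels $(u,u)$.*

**Proof** By the Stone–Weierstrass theorem, $T$ is on $\mathcal Y_H$ a uniform limit of polynomials in the $y(f)$. Hence $T_n$ is measurable.

The set $\{J_\theta\le u\}$ is closed, and the choice $f=sG$ shows that it lies in some $\mathcal Y_H$. Thus the images under $T$ of $\{J_\theta\le u\}$ and $\{J_{\theta'}\le u\}$ are disjoint compact sets. Let $A$ and $A'$ be disjoint closed neighbourhoods of them.

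Choose $H$ so that $P_{n,\theta}(F_n(G)>H)\le e^{-nu}$ for all $n$. The compact set $\{y\in\mathcal Y_H:T(y)\notin\operatorname{int}A\}$ is covered by finitely many sets $\{y:y(f)-\log P_\theta(e^f)>u\}$. By Markov's inequality, each contains $F_n$ with probability at most $e^{-nu}$. The same argument applies to $\theta'$. □

### 2.3 Hypotheses testing and estimation

We consider the two problems of Puhalskii and Spokoiny, 1998 whose risks are expressed through $C$. In testing $\Theta_0$ against $\Theta_1$, which are disjoint subsets of $\Theta$, put
$$R_n(\rho_n)=\max_{i=0,1}\sup_{\theta\in\Theta_i}\frac1n\log P_{n,\theta}(\rho_n\ne i),\qquad u^*=\inf_{\theta\in\Theta_0,\,\theta'\in\Theta_1}C(\theta,\theta').$$
In estimating an arbitrary function $L:\Theta\to R$ with accuracy $c>0$, put
$$R_n(\rho_n)=\sup_{\theta\in\Theta}\frac1n\log P_{n,\theta}(|\rho_n-L(\theta)|>c),\qquad u^*=\inf_{|L(\theta)-L(\theta')|>2c}C(\theta,\theta').$$
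We exclude the trivial case of an infimum over the empty set.

**Theorem 2.1** *Let $T$ be Chernoff sufficient on $\Theta$ up to level $u_0$. In each of these problems with $u^*\le u_0$, there are Borel functions $g_n$ such that*
$$\lim_{n\to\infty}R_n(g_n(T_n))=\lim_{n\to\infty}\inf_{\rho_n}R_n(\rho_n)=-u^*,$$
*where the infimum is over all decisions based on the whole sample.*

**Proof** Chernoff's theorem, applied to the pairs in the definition of $u^*$, gives $\varliminf\inf_{\rho_n}R_n(\rho_n)\ge-u^*$. For the upper bound we may assume that $u^*>0$. Fix $0<\varepsilon<u<u^*$, and choose $H$ so that $P_{n,\theta}(F_n(G)>H)\le e^{-nu}$ for all $\theta\in\Theta$.

Partition $\Theta$ into finitely many cells $\Gamma_i\ni\theta_i$, small enough to have two properties. First, $\|\ell_\theta-\ell_{\theta_i}\|\le\varepsilon/H$ on $\Gamma_i$. Second, $C(\theta_i,\theta_j)>u$ whenever $C\ge u^*$ somewhere on $\Gamma_i\times\Gamma_j$.

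Intersecting separating sets, we obtain closed sets $A_i$ such that $P_{n,\theta_i}(T_n\notin A_i)\le e^{-nu+o(n)}$, and $A_i\cap A_j=\emptyset$ if $C(\theta_i,\theta_j)>u$. Let $\Gamma(t)$ be the union of the $\Gamma_i$ for which $t\in A_i$. For $\theta\in\Gamma_i$,
$$P_{n,\theta}(\theta\notin\Gamma(T_n))\le e^{-nu}+e^{n\varepsilon}P_{n,\theta_i}(T_n\notin A_i).$$

Any two points of $\Gamma(t)$ satisfy $C<u^*$. So $\Gamma(t)$ meets at most one hypothesis in the first problem, and $L(\Gamma(t))$ lies in a closed interval of length $2c$ in the second. Choosing that hypothesis, or the centre of that interval, gives a finite-valued Borel function $g$ with $\varlimsup R_n(g(T_n))\le-u+\varepsilon$. A diagonal choice as $u\uparrow u^*$ and $\varepsilon\downarrow0$ gives the $g_n$. □

## 3 An Existence Theorem

**Theorem 3.1** *Let $(R)$ and $(E)$ hold and let $\Theta\subset U$ be compact. Then there exist $u_0>0$ and a statistic $T$ of dimension $d$ which is Chernoff sufficient on $\Theta$ up to level $u_0$. Moreover, for every $\theta\in\Theta$, we have $T(P_\theta)=\theta$ and, under $P_{n,\theta}$,*
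$$T_n=\theta+I_\theta^{-1}F_n(\dot\ell_\theta)+o_P(n^{-1/2}).$$

**Remark 3.1** Since $C$ is continuous, every point of $U$ has a neighbourhood on which no restriction on the level is needed. There one estimator replaces the sample in every problem of Section 2.3. On any connected compact $\Theta$, it does so for every nonconstant $L$ once $c$ is small enough.

We precede the proof by three lemmas. Below, $M$ and $\kappa$ are positive constants which may change from line to line.

### 3.1 Polar coordinates for pairs

Write a pair as $\theta=\tau-re$, $\theta'=\tau+re$, where $e$ is a unit vector and $r$ is a small real number. Put $z=(\tau,e,r)$ and
$$\bar\ell_z=\frac{\ell_\theta+\ell_{\theta'}}2,\qquad \bar\Lambda_z=\frac12\int_{-1}^1e\cdot\dot\ell_{\tau+sre}\,ds,$$
so that $\Lambda=2r\bar\Lambda_z$. Both functions are smooth in $z$ and even in $r$. The first is even and the second is odd in $e$.

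Let $Q_z$ be the probability measure proportional to $\exp(\bar\ell_z+\lambda\bar\Lambda_z)P$, with $\lambda$ determined by $Q_z(\bar\Lambda_z)=0$. At $r=0$ this equation has the root $\lambda=0$, with derivative $e\cdot I_\tau e>0$ in $\lambda$. By the implicit function theorem, $\lambda$ and $Q_z$ are smooth near $r=0$. For $r\ne0$, $Q_z$ is the Chernoff measure of the pair. For $r=0$ it is $P_\tau$.

Call a smooth function $f(z)$, with values in a Banach space, *symmetric* if it is even in $r$, even in $e$, and independent of $e$ at $r=0$. Thus $Q$ is symmetric. Any symmetric function has an expansion
$$f=f_0(\tau)+r^2f_2(\tau,e)+r^4f_4(z)$$
with smooth coefficients. For $a,b\in R^d$ and $b^\perp=b-(b\cdot e)e$, put
$$f'_z(a,b)=a\cdot\partial_\tau f+r^{-1}(b\cdot e)\,\partial_rf+r^{-2}\,b^\perp\cdot\partial_ef .$$
This linear map on $R^{2d}$ extends smoothly to $r=0$, where
$$f'_z(a,b)=a\cdot\partial_\tau f_0+2(b\cdot e)f_2+b^\perp\cdot\partial_ef_2.\tag{3.1}$$
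It is even in $r$. Changing the sign of $e$ has the same effect as changing the sign of $b$.

A symmetric function depends only on $\tau$ and $\pm\eta$, where $\eta=re$. For two points $z,\tilde z$, define
$$\Delta(z,\tilde z)=|\tilde\tau-\tau|+|\tilde\eta-\eta|\,|\tilde\eta+\eta| .$$
Choose the signs so that $\eta\cdot\tilde\eta\ge0$. Let $z_s$, with $r_s=|\eta_s|$, run along the straight segment from $(\tau,\eta)$ to $(\tilde\tau,\tilde\eta)$. Since $df=f'_z(d\tau,r\,d\eta)$,
$$f(\tilde z)-f(z)=\int_0^1f'_{z_s}\big(\tilde\tau-\tau,\ |\eta_s|(\tilde\eta-\eta)\big)\,ds.\tag{3.2}$$
The argument of $f'_{z_s}$ has norm at most $\Delta(z,\tilde z)$, because $|\eta_s|\le|\tilde\eta+\eta|$.

Fix $\delta>0$ such that the closed $2\delta$-neighbourhood of $\Theta$ lies in $U$. For $i=1,2$, let $\mathcal Z_i$ be the compact set of $z$ with $\operatorname{dist}(\tau,\Theta)\le i\delta$ and $|r|\le r_0$. We decrease $r_0\in(0,\delta]$ when necessary.

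The first lemma is the only place where curvature is used. Its proof is in the appendix.

**Lemma 3.1** *There is a finite vector $\varphi$ of functions from $\mathcal B$ such that, for $z,\tilde z\in\mathcal Z_2$, the linear map $N_z:(a,b)\mapsto Q'_z(a,b)(\varphi)$ is injective and*
$$|Q_{\tilde z}(\varphi)-Q_z(\varphi)|\ge\kappa\,\Delta(z,\tilde z).$$

### 3.2 The statistic at the Chernoff measures

We now find the value $m_z$ and the influence function $D_z$ which the statistic is to have at $Q_z$.

**Lemma 3.2** *Near $r=0$ there are a symmetric function $m_z\in R^d$ and a smooth function $\xi_z\in R^d$, even in $r$ and odd in $e$, such that*
$$(dQ_z)(\bar\Lambda_z)=\xi_z\cdot dm_z.\tag{3.3}$$
*At $r=0$ they satisfy $m_z=\tau$ and $\xi_z=I_\tau e$.*

**Proof** Denote the 1-form on the left of (3.3) by $\alpha$. Its restriction to $\{r=0\}$ is $\alpha_0=I_\tau e\cdot d\tau$.

The kernel of $\alpha_0$ is the direct sum of the $e$-directions $b\perp e$ and the $\tau$-directions $a$ with $I_\tau a\perp e$. The form $d\alpha_0$ vanishes on the first summand and pairs the two summands by $b\cdot I_\tau a$. It is therefore nondegenerate on $\ker\alpha_0$. By continuity, for small $r$ the forms $\alpha$ and $dr$ are independent, and $d\alpha$ is nondegenerate on $W=\ker\alpha\cap\ker dr$.

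Hence there is a unique vector field $Z$ with
$$\alpha(Z)=0,\qquad dr(Z)=1,\qquad d\alpha(Z,\cdot)=0\ \text{ on } W,$$
and it is smooth. Since $Z$ and $W$ span $\ker\alpha$, the form $d\alpha(Z,\cdot)$ is a multiple of $\alpha$. By Cartan's formula, so is the Lie derivative of $\alpha$ along $Z$. Thus the flow of $Z$ multiplies $\alpha$ by a positive function.

Let $\pi(z)=(m_z,\hat e_z,0)$ be the point reached from $z$ in time $-r$. Because $\alpha(Z)=0$, the dependence of this time on $z$ contributes nothing to $\pi^*\alpha_0$. So $\alpha=g\,\pi^*\alpha_0$, where $g$ is smooth, positive and equal to 1 at $r=0$. This is (3.3) with $\xi_z=g(z)I_{m_z}\hat e_z$.

The map $r\mapsto-r$ preserves $\alpha$ and takes $Z$ to $-Z$, so it leaves $\pi$ unchanged. The map $e\mapsto-e$ takes $\alpha$ to $-\alpha$ and preserves $Z$, so it commutes with $\pi$. The stated symmetries follow. □

**Lemma 3.3** *On $\mathcal Z_2$ there is a symmetric function $D_z\in\mathcal B^d$, equal to $I_\tau^{-1}\dot\ell_\tau$ at $r=0$, such that*
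$$dm_z=(dQ_z)(D_z),\qquad \xi_z\cdot D_z=\bar\Lambda_z.\tag{3.4}$$

**Proof** Put $D^0=I_\tau^{-1}\dot\ell_\tau$ and $B_z=m'_z-Q'_z(D^0)$. We first show that the $d\times2d$ matrix $B_z$ vanishes at $r=0$. On the vectors $(a,0)$ this follows from (3.1).

Let $w(\tau,e)=Q_2(\dot\ell_\tau)-I_\tau m_2$. By (3.3) and continuity, $Q'_z(\bar\Lambda_z)=\xi_z\cdot m'_z$ at $r=0$ too. Applied to $(0,b)$, this reads
$$e\cdot\big(2(b\cdot e)w+b^\perp\cdot\partial_ew\big)=0 .$$
Thus $e\cdot w=0$, and $e\cdot(b\cdot\partial_ew)=0$ for $b\perp e$. Differentiating the first equality and using the second gives $b\cdot w=0$ for $b\perp e$. So $w=0$, and (3.1) shows that $B_z(0,b)=0$ at $r=0$.

Now put
$$D^1_z=D^0+B_z(N_z^\top N_z)^{-1}N_z^\top\varphi,\qquad D_z=D^1_z+\frac{\xi_z}{|\xi_z|^2}\,\big(\bar\Lambda_z-\xi_z\cdot D_z^1\big).$$
By construction, $Q'_z(D^1_z)=m'_z$. A change of sign of $e$ multiplies $B_z$ and $N_z$ on the right by the same orthogonal matrix, so $D^1$ is symmetric. The function $\bar\Lambda_z-\xi_z\cdot D^1_z$ is even in $r$ and odd in $e$. It vanishes at $r=0$, and $Q_z'$ annihilates it by (3.3). Hence $D$ has the required properties. □

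### 3.3 Proof of Theorem 3.1

*Construction.* For $z\in\mathcal Z_1$, define the affine map
$$T_z(y)=m_z+(y-Q_z)(D_z).$$
On $\mathcal B^*$ introduce the seminorm
$$\|y\|_*=|y(\varphi)|+\sup_{z\in\mathcal Z_2}\big(|y(D_z)|+|y(D'_z)|\big)\le M\|y\| .$$
We claim that, for $z,\tilde z\in\mathcal Z_1$ and $\Delta=\Delta(z,\tilde z)$,
$$|T_{\tilde z}(y)-T_z(y)|\le M\Delta\,(\Delta+\|y-Q_z\|_*).\tag{3.5}$$
If $|\tilde\tau-\tau|>\delta$, this follows from boundedness. Otherwise the segment $z_s$ lies in $\mathcal Z_2$, and (3.4) gives
$$T_{\tilde z}(y)-T_z(y)=\int_0^1\Big(\frac{d}{ds}Q_{z_s}\Big)(D_{z_s}-D_{\tilde z})\,ds+(y-Q_z)(D_{\tilde z}-D_z).$$
Applying (3.2) to $Q$ and $D$ yields (3.5).

Let $\sigma_z(y)=|(y-Q_z)(\varphi)|$ and $\sigma(y)=\min_{z\in\mathcal Z_1}\sigma_z(y)$. Take a sequence $(z_j)$ dense in $\mathcal Z_1$. If $\sigma(y)>0$, set
$$T(y)=\frac{\sum_jw_j(y)T_{z_j}(y)}{\sum_jw_j(y)},\qquad w_j(y)=2^{-j}\big(2\sigma(y)-\sigma_{z_j}(y)\big)^+ .$$
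If $\sigma(y)=0$, set $T(y)=T_{\tilde z}(y)$ for any $\tilde z$ with $\sigma_{\tilde z}(y)=0$. By Lemma 3.1 and (3.5), the choice does not matter.

Let $z\in\mathcal Z_1$ be arbitrary. Every point $\tilde z$ which contributes to $T(y)$ satisfies
$$\kappa\Delta(z,\tilde z)\le\sigma_z(y)+\sigma_{\tilde z}(y)\le3\sigma_z(y).$$
Therefore, for all $y\in\mathcal Y$ and $z\in\mathcal Z_1$,
$$|T(y)-T_z(y)|\le M\sigma_z(y)\,\|y-Q_z\|_*\le M\|y-Q_z\|^2.\tag{3.6}$$
The map $T$ is continuous on $\mathcal Y_H$. Where $\sigma>0$, this follows from uniform convergence of the two series. Where $\sigma=0$, it follows from the first inequality in (3.6).

*The expansion.* Take $z=(\theta,e,0)$ with $\theta\in\Theta$, so that $T_z(y)=\theta+I_\theta^{-1}y(\dot\ell_\theta)$. Then (3.6) gives $T(P_\theta)=\theta$. Under $P_{n,\theta}$ we have $\sigma_z(F_n)=O_P(n^{-1/2})$. Also $\|F_n-P_\theta\|_*\to0$ in probability, since the law of large numbers is uniform over compact subsets of $\mathcal B$. The expansion of $T_n$ follows from (3.6).

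*Separation.* By $(R)$, there is $s_0>0$ such that $\log Q_z(e^{sf})\le sQ_z(f)+Ms^2$ for $z\in\mathcal Z_1$, $\|f\|\le1$ and $0\le s\le s_0$. Hence
$$J_{Q_z}(y)\ge s\|y-Q_z\|-Ms^2,\qquad 0\le s\le s_0 .$$
It follows that the sets $\{J_\theta\le1\}$, $\theta\in\Theta$, lie in one set $\mathcal Y_H$, and that
$$J_{Q_z}(y)\ge\kappa\|y-Q_z\|^2,\qquad y\in\mathcal Y_H,\ z\in\mathcal Z_1.\tag{3.7}$$

Let $\theta=\tau-re$ and $\theta'=\tau+re$ belong to $\Theta$, with $0<r\le r_0$. By (3.4) and the equality $Q_z(\bar\Lambda_z)=0$, we have $2r\,\xi_z\cdot(T_z(y)-m_z)=y(\Lambda)$. Thus (3.6) and (3.7) give
$$\big|2r\,\xi_z\cdot(T(y)-m_z)-y(\Lambda)\big|\le Mr\,J_{Q_z}(y),\qquad y\in\mathcal Y_H.\tag{3.8}$$
Choose $r_1\in(0,r_0]$ so that $Mr_1\le1$ in (3.8) and $C(\theta,\theta')\le1$ whenever $r\le r_1$.

Suppose that $r\le r_1$ and $J_\theta(y)<C(\theta,\theta')$. By (2.1),
$$y(\Lambda)<-J_{Q_z}(y)/\gamma\le-J_{Q_z}(y),$$
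so (3.8) yields $\xi_z\cdot(T(y)-m_z)<0$. In the same way, $J_{\theta'}(y')<C(\theta,\theta')$ yields $\xi_z\cdot(T(y')-m_z)>0$. By Lemma 2.2, $T$ separates this pair at levels $(u,u)$ for every $u<C(\theta,\theta')$.

It remains to treat pairs with $|\theta-\theta'|>2r_1$. By (3.6) and (3.7) with $r=0$, we have $|T(y)-\theta|\le M\sqrt{J_\theta(y)}$ whenever $J_\theta(y)\le1$. Choose $u_0\in(0,1]$ with $M\sqrt{u_0}\le r_1$. Lemma 2.2 then shows that these pairs are separated at levels $(u_0,u_0)$. □

## 4 Limits to the Reduction

### 4.1 The Kullback–Leibler information

Call $T$ *Bahadur sufficient* on $\Theta$ if, for all $\theta,\theta'\in\Theta$ and $0<v<K(P_\theta,P_{\theta'})$, it separates $\theta$ and $\theta'$ at levels $(u,v)$ for some $u>0$. In an exponential family, likelihood ratio tests show that the mean of the canonical statistic has this property. For this notion the Darmois–Koopman–Pitman theorem survives.

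**Theorem 4.1** *Let $\Theta$ have an interior point $\theta_0$. If a statistic of dimension $d$ is Bahadur sufficient on $\Theta$, then the $P_\theta$, $\theta\in\Theta$, belong to an exponential family of dimension $d$.*

**Proof** By Lemma 2.1, for $\theta\in\Theta$ and $F\in\mathcal M$,
$$T(F)=T(P_\theta)\quad\Longrightarrow\quad K(P_\theta,P_{\theta'})\le K(F,P_{\theta'})\ \text{ for all }\theta'\in\Theta.\tag{4.1}$$
In particular, the continuous map $\theta\mapsto T(P_\theta)$ is injective. By invariance of domain, its image contains a neighbourhood of $T(P_{\theta_0})$.

Suppose that there are $\theta_1,\dots,\theta_{d+1}\in\Theta$ for which the $\ell_{\theta_i}-\ell_{\theta_0}$ are linearly independent modulo a.s. constant functions. For small positive $\gamma_1,\dots,\gamma_{d+1}$, put $\gamma_0=1-\sum_{i\ge1}\gamma_i$. Let $F_\gamma$ be the probability measure proportional to $\exp(\sum_{i\geq0}\gamma_i\ell_{\theta_i})P$. It is close to $P_{\theta_0}$, so $T(F_\gamma)=T(P_\theta)$ for some $\theta\in\Theta$.

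The sum $\sum_{i\geq0}\gamma_iK(F,P_{\theta_i})$ differs from $K(F,F_\gamma)$ by a constant independent of $F$. Hence (4.1) forces $P_\theta=F_\gamma$. Thus $\gamma\mapsto T(F_\gamma)$ is a continuous injection of an open subset of $R^{d+1}$ into $R^d$, which is impossible. □

### 4.2 Dimension, curvature and level

**Proposition 4.1**

1. *If $\Theta$ has an interior point, no statistic of dimension less than $d$ is Chernoff sufficient up to a positive level.*
2. *In Example 2.1, let $\mu(\theta)=(\theta,\theta^3)$ and $\Theta=[-1,1]$, so that $(E)$ fails only at $0$. No real statistic is Chernoff sufficient up to a positive level.*
3. *For every $k$, there are a one-parameter family satisfying $(R)$ and $(E)$ and a compact interval $\Theta$ on which no statistic of dimension $k$ is Chernoff sufficient at all levels.*

**Proof** By Lemma 2.1, Chernoff sufficiency up to any level makes $\theta\mapsto T(P_\theta)$ injective. Invariance of domain gives part 1.

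In Example 2.1, put $t(w)=T(\mathcal N(w,\mathrm{Id}))$, which is continuous in $w$. Here
$$K(\mathcal N(w,\mathrm{Id}),P_\theta)=|w-\mu(\theta)|^2/2,\qquad C(\theta,\theta')=|\mu(\theta)-\mu(\theta')|^2/8 .$$
Suppose that $T$ is Chernoff sufficient up to a level $u_0\ge C(\theta,\theta')$. By Lemma 2.1, the open balls of radius $|\mu(\theta)-\mu(\theta')|/2$ about $\mu(\theta)$ and $\mu(\theta')$ have disjoint images under $t$.

For part 2, we may assume that $t(0)=0$ and that $t(\mu(\theta))$ is strictly increasing. Let $O_\theta$ be the open disc with centre $\mu(\theta)$ and radius $|\mu(\theta)|$. For small $\theta>0$, the intervals $t(O_\theta)$ and $t(O_{-\theta})$ are disjoint and have $0$ in their closures. So $t\ge0$ on $O_\theta$ and $t\le0$ on $O_{-\theta}$.

Take small $0<\theta<\vartheta$. The boundaries of $O_\theta$ and $O_{-\vartheta}$ cross transversally at $0$, so the discs share a point $w$. Then $-w\in O_{-\theta}\cap O_\vartheta$, and hence $t(w)=t(-w)=0$. Thus $t(O_\theta)$ meets $t(O_{-\theta})$, a contradiction.

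For part 3, we may assume that $k\ge2$. Let $\mu(\Theta)$ be a smooth simple arc on the unit sphere of $R^{k+1}$ which passes within $1/3$ of every point of the sphere. Condition $(E)$ holds because $\dot\mu\cdot\mu=0$ and $\ddot\mu\cdot\mu=-|\dot\mu|^2$. By the Borsuk–Ulam theorem, $t(w)=t(-w)$ for some unit vector $w$. Choose $\mu(\theta)$ and $\mu(\theta')$ within $1/3$ of $w$ and $-w$. The two balls have radius at least $2/3$, so they contain $w$ and $-w$, a contradiction. □

### 4.3 Maximum likelihood

For $F$ close to $P_\tau$ in the norm of $\mathcal B^*$, the equation $F(\dot\ell_t)=0$ has a unique root $t=\hat\theta(F)$ near $\tau$, and the root is smooth in $F$.

**Proposition 4.2** *Let $\tau$ be interior to $\Theta$, and let a statistic $T$ coincide with $\hat\theta$ near $P_\tau$. If $T$ is Chernoff sufficient up to a positive level, then for every $e$ the function $\dddot\ell_\tau(e,e,e)$ is a.s. a linear combination of the components of $\dot\ell_\tau$ and $\ddot\ell_\tau(e,\cdot)$.*

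**Proof** Let $z=(\tau,e,r)$ with small $r>0$, and put $t=T(Q_z)=\tau+O(r^2)$. The functions $\Lambda$ and $\dot\ell_t$ are centred under $Q_z$.

Suppose that $\Lambda$ is not in the span of $\dot\ell_t$. Then some bounded $f$ has $Q_z(f)=0$, $Q_z(f\dot\ell_t)=0$ and $Q_z(f\Lambda)>0$. For small $\varepsilon>0$, the measures $F_\pm=(1\pm\varepsilon f)Q_z$ satisfy $T(F_\pm)=t$ and $K(F_\pm,Q_z)=O(\varepsilon^2)$. By (2.1), both $K(F_-,P_\theta)$ and $K(F_+,P_{\theta'})$ are less than $C(\theta,\theta')$. This contradicts Lemma 2.1.

So $\bar\Lambda_z=a_r\cdot\dot\ell_t$ a.s., where necessarily $a_r=e+O(r^2)$. Expanding both sides in $L_2(P_\tau)$ gives
$$\frac{r^2}6\,\dddot\ell_\tau(e,e,e)=(a_r-e)\cdot\dot\ell_\tau+\ddot\ell_\tau(e,t-\tau)+O(r^4).$$
Divide by $r^2$ and let $r\to0$. □

**Remark 4.1** Comparing orders of poles, or degrees, shows that this condition fails for every family in Example 2.2. For these families the statistic of Theorem 3.1 agrees with maximum likelihood to first order, but retains exponents which maximum likelihood loses.

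## 5 Applications to Location Families

By Proposition 4.1, removing the restriction on the level requires more structure. Let $P_\theta$ have density $p(x-\theta)$ on the real line, where $p=e^{-V}$. Consider the condition

$(P)$ *$V$ is smooth, its derivatives of all positive orders are bounded, and $V''$ is positive and log-concave.*

It implies $(R)$ with $P=P_0$ and $G=1$. It holds for the logistic density and for the hyperbolic secant density $1/(\pi\cosh x)$.

**Theorem 5.1** *Let $p$ satisfy $(P)$ or be the Cauchy density. For every compact $\Theta\subset R$ there is a real statistic which is Chernoff sufficient on $\Theta$ at all levels.*

Write $\Psi(h,\gamma)$ for the function $\Psi$ of the pair $(0,h)$. For $u,v>0$ and $h\ge0$, put
$$\Phi(h)=\max_{\gamma\in[0,1]}\big[\Psi(h,\gamma)-(1-\gamma)u-\gamma v\big].$$

**Lemma 5.1** *For the densities in Theorem 5.1, $\Phi$ is nondecreasing and has a unique zero $\omega(u,v)>0$. The function $\omega$ is smooth, and $\omega_u>0$, $\omega_v>0$, $\omega_{uv}\ge0$.*

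**Proof** Assume $(P)$, and write $Q=Q_\gamma$. Here $\dot\ell_\theta(x)=V'(x-\theta)$. For $h>0$ and $0<\gamma<1$, shift invariance gives
$$\Psi_h=-\gamma Q(\dot\ell_h)=(1-\gamma)Q(\dot\ell_0)=\gamma(1-\gamma)\,Q(\dot\ell_0-\dot\ell_h)>0 .$$
So $\Phi$ is nondecreasing. It is negative at $0$ and tends to infinity with $h$.

At a zero of $\Phi$, the maximising $\gamma$ is interior, and $\Psi_{\gamma\gamma}<0$. Hence $\Phi'=\Psi_h>0$ there. The zero is therefore unique, both it and $\gamma$ are smooth in $(u,v)$, and
$$\omega_u=\frac{1-\gamma}{\Psi_h}=\frac1{Q(\dot\ell_0)}>0,\qquad \omega_v=\frac{\gamma}{\Psi_h}>0 .$$
At this point $Q(\Lambda)=u-v$, so $K(Q,P_0)=u$ by (2.1).

Fix $u$ and vary $v$. The derivative of $\log(dQ/dP_0)$ is $g=\gamma_v\Lambda+\gamma\omega_v\dot\ell_h+\text{const}$, and $Q(g)=0$. Since $K(Q,P_0)$ is constant, $Q(g\Lambda)=0$ too. Let $f^\circ$ denote the residual of $f$ after projection on $1$ and $\Lambda$ in $L_2(Q)$. Then $g=\gamma\omega_v\dot\ell_h^\circ$, so
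$$\partial_v(1/\omega_u)=Q(g\dot\ell_0)=\gamma\omega_v\,Q(\dot\ell_0^\circ\,\dot\ell_h^\circ).\tag{5.1}$$

The functions $\Lambda$, $\dot\ell_0$ and $\dot\ell_h$ increase strictly in $x$, and
$$\frac{d\Lambda}{d\dot\ell_0}=\int_0^h\frac{V''(x-s)}{V''(x)}\,ds,\qquad \frac{d\Lambda}{d\dot\ell_h}=\int_0^h\frac{V''(x-s)}{V''(x-h)}\,ds .$$
By log-concavity of $V''$, the first expression is nondecreasing in $x$ and the second is nonincreasing. So $\dot\ell_0$ is a concave function of $\Lambda$, and $\dot\ell_h$ is a convex one.

Let $[f]$ be the determinant with rows $(1,\Lambda(x_i),f(x_i))$, $i=1,2,3$. The Cauchy–Binet formula for integrals (Karlin, 1968) gives
$$\operatorname{Var}_Q(\Lambda)\;Q(\dot\ell_0^\circ\,\dot\ell_h^\circ)=\int_{x_1<x_2<x_3}[\dot\ell_0]\,[\dot\ell_h]\;dQ^{3}\le0,$$
since $[\dot\ell_0]\le0\le[\dot\ell_h]$ on the domain of integration. By (5.1), $\omega_{uv}\ge0$.

For the Cauchy density we use Nielsen and Okamura, 2021, Theorem 1. It states that any $f$-divergence between Cauchy laws with locations $l_i$ and scales $s_i$ depends only on $((l_1-l_2)^2+(s_1-s_2)^2)/(s_1s_2)$. Thus a shift by $2\sinh(h/2)$ has the same $\Psi$ as a change of scale by $e^h$. Under the sufficient map $x\mapsto\log|x|$, the latter becomes a shift by $h$ of the hyperbolic secant density. Hence $\omega=2\sinh(\tilde\omega/2)$, where $\tilde\omega$ corresponds to that density. This transformation is increasing and convex on $(0,\infty)$, so it preserves the stated properties. □

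**Proof of Theorem 5.1** Define
$$a(u)=\frac{\omega(1,1)}2+\int_1^u\omega_u(s,s)\,ds,\qquad b(v)=\frac{\omega(1,1)}2+\int_1^v\omega_v(s,s)\,ds .$$
Then $a(u)+b(u)=\omega(u,u)$. Since $\omega_{uv}\ge0$,
$$a(u)+b(v)-\omega(u,v)=\int_u^v\big(\omega_v(s,s)-\omega_v(u,s)\big)\,ds\ge0.\tag{5.2}$$
The functions $a$ and $b$ increase and have a positive sum, so they extend continuously to $0$.

Suppose that $J_\theta(y)\le u$ and $J_{\theta'}(y)\le v$. If $\theta'>\theta$, then (2.1) gives $\Psi(\theta'-\theta,\gamma)\le(1-\gamma)u+\gamma v$ for every $\gamma$. In all cases, therefore, $\theta'-\theta\le\omega(u,v)$. By (5.2),
$$\theta'-b(v)\le\theta+a(u).\tag{5.3}$$
By continuity, this also holds when $u$ or $v$ is zero.

Let $\bar u=\max_{\Theta\times\Theta}C$. Since $G=1$, the space $\mathcal Y$ is compact. So is the set of triples $(y,\theta,u)\in\mathcal Y\times\Theta\times[0,\bar u]$ with $J_\theta(y)\le u$. For given $y$, let $T^-(y)$ be the supremum of $\theta-b(u)$ over these triples, and let $T^+(y)$ be the infimum of $\theta+a(u)$. If there are no such triples, put $T^\pm(y)=\pm M$ with $M$ large.

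Then $T^-$ is upper semicontinuous and $T^+$ is lower semicontinuous. By (5.3), $T^-\le T^+$. On a normal space a continuous function can be inserted between two such functions (Tong, 1952). Let $T$ be one. For $\theta\in\Theta$ and $u\le\bar u$,
$$J_\theta(y)\le u\quad\Longrightarrow\quad\theta-b(u)\le T(y)\le\theta+a(u).$$
If $0<u<C(\theta,\theta')$, then $|\theta'-\theta|>\omega(u,u)=a(u)+b(u)$. The two intervals are thus disjoint, and Lemma 2.2 completes the proof. □

**Remark 5.1** The minimal sufficient statistic of a Cauchy or logistic sample is the whole set of order statistics. By Theorems 5.1 and 2.1, on any compact parameter set a single number nevertheless gives the exact LD minimax risk for every pair of hypotheses, every real functional and every accuracy $c$.

## A Appendix

### A.1 Proof of Lemma 3.1

Let $\nu_\tau$ be the matrix of functions obtained from $\ddot\ell_\tau$ by subtracting its projection on $1$ and $\dot\ell_\tau$ in $L_2(P_\tau)$. Define the matrix-valued symmetric bilinear form
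$$\beta_\tau(a,b)=P_\tau\big(\nu_\tau\;\nu_\tau(a,b)\big).$$
By $(E)$, $a^\top\beta_\tau(a,b)\,b=P_\tau(\nu_\tau(a,b)^2)>0$ for nonzero $a,b$. By compactness of the unit sphere,
$$|\beta_\tau(a,b)|\ge\kappa|a|\,|b|.\tag{A.1}$$

The multiplier in the definition of $Q_z$ is $\lambda=r^2\lambda_2(\tau,e)+O(r^4)$. Expanding the density of $Q_z$ gives
$$Q_2(f)=\operatorname{Cov}_{P_\tau}\big(f,\ \tfrac12\ddot\ell_\tau(e,e)+\lambda_2\,e\cdot\dot\ell_\tau\big).$$
In particular, $Q_2(\nu_\tau)=\frac12\beta_\tau(e,e)$. By (3.1), at $r=0$,
$$Q'_z(a,b)(\nu_\tau)=\beta_\tau(e,b),\qquad Q'_z(a,0)(\dot\ell_\tau)=I_\tau a.\tag{A.2}$$

Fix $\tau_0$ and first take $\varphi=(\dot\ell_{\tau_0},\nu_{\tau_0})$. By (A.1) and (A.2), $N_z$ is injective at $(\tau_0,e,0)$ for every $e$, and hence for $(\tau,\eta)$ near $(\tau_0,0)$. As both $(\tau,\eta)$ and $(\tilde\tau,\tilde\eta)$ tend to $(\tau_0,0)$, formulas (3.2) and (A.2) give
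$$\begin{aligned}(Q_{\tilde z}-Q_z)(\nu_{\tau_0})&=\tfrac12\beta_{\tau_0}(\tilde\eta+\eta,\tilde\eta-\eta)+o(\Delta),\\ (Q_{\tilde z}-Q_z)(\dot\ell_{\tau_0})&=I_{\tau_0}(\tilde\tau-\tau)+O(|\tilde\eta+\eta|\,|\tilde\eta-\eta|)+o(\Delta).\end{aligned}$$
By (A.1), the first line bounds $|\tilde\eta+\eta||\tilde\eta-\eta|$ by $M|(Q_{\tilde z}-Q_z)(\varphi)|+o(\Delta)$. The second line then bounds $|\tilde\tau-\tau|$ in the same way. This proves the inequality of the lemma near $(\tau_0,0)$.

Cover the closed $2\delta$-neighbourhood of $\Theta$ by finitely many such neighbourhoods of points $\tau_0$, and join the corresponding vectors $\varphi$. For small $r_0$ we obtain injectivity on $\mathcal Z_2$. We also obtain the inequality whenever $|\tilde\tau-\tau|<\delta'$, where $\delta'$ is a Lebesgue number of the cover.

The pairs $(\tau,\tilde\tau)$ with $|\tilde\tau-\tau|\ge\delta'$ form a compact set, on which $P_\tau\ne P_{\tilde\tau}$. After finitely many indicator functions are added to $\varphi$, the quantity $|P_{\tilde\tau}(\varphi)-P_\tau(\varphi)|$ is bounded away from zero on this set. The same is then true of $|Q_{\tilde z}(\varphi)-Q_z(\varphi)|$ for small $r_0$. Since $\Delta$ is bounded, the lemma follows. □
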